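# Higher-Order Selective Uncertainty Propagation in Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals (CIs) for the effect of changing the behavioral policy at one step of a finite-horizon MDP. Krishnamurthy et al. (2025) gave a CI in which uncertainty about future values is scaled by the shift that actions induce in next-state distributions. We improve their theorem with a family of CIs indexed by an order $k$. Order zero uses the same inputs and at least halves every term except the bandit term. With $n$ steps remaining, shifts of size $\sigma$ and value bands of width $\gamma$, order $k$ reduces the propagated uncertainty from $\gamma\sigma$ to $\frac12\gamma\binom{n-1}{k}\sigma^{k+1}$, at an explicit cost that does not involve the number of states. We also prove lower bounds for all estimators, even those given the exact shift model. With exact shifts and action-probability ratios at most $C$, our radius is minimax optimal up to a universal constant when $n\sigma\le1$. For every horizon and $\sigma\le1/4$, the number of trajectories needed to reach radius $\gamma\sigma/64$ is $\gamma^{-2}(C/\sigma)^{\Theta(1+n\sigma)}$.

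## 1 Introduction

Offline reinforcement learning (RL) is harder than the contextual bandit (CB) problem because actions move the state distribution. In applications such as recommendation, a single action often moves it only a little. We ask how accurately a policy can then be evaluated when the state space is arbitrarily large.

Krishnamurthy et al. (2025) address this question by selective uncertainty propagation. They combine a CB estimate, a confidence band for the next-step value function, and an estimate of the shift in next-state distributions. The main term in their radius is the band width integrated against the estimated shift. This term does not decrease with the size of the holdout data, and pointwise bands stay wide in large state spaces. Importance sampling needs no bands, but its variance can be exponential in the horizon.

We use importance weights for the part of the treatment effect that involves at most $k$ shifts, and use the bands only for the remainder. This leads to three results.

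- **Theorem 4.1** gives a finite-sample CI of each order $k$. The best order is always narrower than the CI of Krishnamurthy et al., and can be narrower by any fixed power of the horizon with polynomially many trajectories.
- **Theorem 5.1** shows that, with exact shifts and overlap, the best order is minimax optimal up to a universal constant when the total shift $n\sigma$ is at most one.
- **Theorem 5.2** determines the sample complexity for every horizon, up to constants in the exponent. The exponent is governed by the total shift rather than by the horizon.

**Related Work:** Expanding a policy value around the behavioral policy is a known idea. Tang et al. (2020) write the terms of this expansion as products of centered importance ratios, and we use their weights. Farias et al. (2022) obtain bias of second and higher order in the shift. The closest upper bound to ours is Corollary 1 of Farias et al. (2023). For horizon $H$ and total variation shift $d$, it bounds the order-$k$ remainder by $(Hd)^{k+1}$ times the range of the return, so it does not improve with $k$ once $Hd\ge1$. Our remainder decays factorially at every shift size, scales with the band width, and is part of a finite-sample CI that allows estimated shifts. Johari et al. (2026) give bias and variance upper bounds for a first-order estimator in nonstationary systems.

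The lower bounds in this literature answer different questions. Farias et al. (2022) bound the variance of unbiased estimators. Hu and Wager (2023) give rates in terms of mixing in partially observed models. Under network interference, Cortez-Rodriguez et al. (2023) assume outcomes of exactly low degree, and Delarue and Lobel (2026) optimize over static estimators. We know of no earlier matching upper and lower bounds in terms of shift size. Our hard instances borrow from Foster et al. (2022) the device of hiding a random subset in a large state space.

## 2 Preliminaries

**Setting:** Consider an episodic MDP with horizon $H$, an arbitrary state space, a behavioral policy $\pi_b$ and an evaluation policy $\pi$. Both policies are Markov and known. Fix a step $h<H$ and put
$$n=H-h,\qquad m=n-1.$$
A subscript $j\in\{0,\dots,n\}$ refers to step $h+j$. Thus $x_j,a_j,r_j$ are the state, action and reward at that step. Given all states and actions up to $(x_j,a_j)$, the reward has mean $R_j(x_j,a_j)$ and the next state has law $P_j(\cdot|x_j,a_j)$. A policy in place of an action denotes an average over that policy.

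Rewards satisfy $r_j\in[0,b_j]$ for known $b_j\le1$, and we set $B=b_1+\dots+b_n$. One can always take $b_j=1$. Let $V_j$ be the value function of $\pi$, with $V_{n+1}=0$, and let $V_j^{\max}\le B$ be a known bound on $V_j$ for $j\ge1$.

**Data Collection Process:** We observe $T$ independent holdout trajectories generated by $\pi_b$. Expectations are under $\pi_b$. We write $\mathcal F_j$ for the history of states and actions ending with $x_j$.

### 2.1 Estimand of Interest

Compare two policies that follow $\pi_b$ before step $h$ and $\pi$ after it. At step $h$, the first follows $\pi$ and the second follows $\pi_b$. Our estimand $\alpha$ is the difference of their values, denoted $\alpha^{(h)}_\pi$ by Krishnamurthy et al. Summing these effects over all steps gives the value of $\pi$ minus the value of $\pi_b$. The immediate part of $\alpha$ is the CB effect
$$\theta=\mathbb E[R_0(x_0,\pi)-R_0(x_0,\pi_b)].$$

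## 3 Shift Model

The shift at step $j$ is the signed kernel $\Delta_j(\cdot|x)=P_j(\cdot|x,\pi)-P_j(\cdot|x,\pi_b)$. Write $\Delta_j\phi(x)=\int\phi(x')\Delta_j(dx'|x)$ and $d_j=\Delta_jV_{j+1}$. The Bellman equation gives
$$\alpha=\theta+\mathbb E[d_0(x_0)].\tag{1}$$

Centered importance ratios let us apply a shift without knowing it. Choose any $C\ge2$ and put $\chi=C-1$. Call a state *covered* at step $j$ if $\pi_j(a|x)\le C\pi_{b,j}(a|x)$ for all $a$, and let $c_j$ indicate that $x_j$ is covered. Define
$$\rho_j=\begin{cases}\pi_j(a_j|x_j)/\pi_{b,j}(a_j|x_j)&\text{if }c_j=1,\\ 1&\text{otherwise,}\end{cases}\qquad \xi_j=\rho_j-1.$$
For every bounded $\phi$,
$$-1\le\xi_j\le\chi,\qquad \mathbb E[\xi_j|\mathcal F_j]=0,\qquad \mathbb E[\xi_j\phi(x_{j+1})|\mathcal F_j]=c_j\,\Delta_j\phi(x_j).\tag{2}$$

A product of $l$ centered ratios therefore applies a chain of $l$ shifts. We collect the chains that start at step $0$ and end before step $j$:
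$$Y_{j,l}=\sum_{\substack{S\subseteq\{0,\dots,j-1\}\\ 0\in S,\ |S|=l}}\ \prod_{i\in S}\xi_i .$$
These sums are cheap to compute, since $Y_{j,0}=0$, $Y_{1,1}=\xi_0$ and
$$Y_{j+1,l}=Y_{j,l}+\xi_jY_{j,l-1}.\tag{3}$$
The cost of using all chains of length at most $k$ will be measured by
$$N_k=\sum_{l=1}^k\binom m{l-1}\chi^l,\qquad N_0=0.$$

## 4 Theory: Higher-Order Selective Propagation

### 4.1 Inputs

The inputs are independent of the holdout data. Their accuracy guarantees hold simultaneously with probability at least $1-\delta_{\rm in}$. The first three inputs are those of Krishnamurthy et al., now supplied at each remaining step.

**Input 1 (CB estimates):** Numbers $\hat\theta$ and $\kappa_\theta$, with the guarantee $|\hat\theta-\theta|\le\kappa_\theta$.

**Input 2 (RL estimates):** For $1\le j\le n$, functions $0\le\hat V_{j,p}\le\hat V_{j,o}\le V_j^{\max}$, with the guarantee $\hat V_{j,p}\le V_j\le\hat V_{j,o}$. The band has width $\Gamma_j=\hat V_{j,o}-\hat V_{j,p}$ and midpoint $\hat V_j$.

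**Input 3 (Shift estimates):** For $0\le j\le m$, signed kernels $\hat\Delta_j$, and a number $\sigma\le2$ such that $\|\hat\Delta_j(\cdot|x)\|_1\le\sigma$ for all $j,x$. With $e_j(x)=\|\hat\Delta_j(\cdot|x)-\Delta_j(\cdot|x)\|_1$, the guarantee is $\mathbb E[e_j(x_j)]\le\kappa_{\Delta,j}$. Put $\kappa_\Delta=\max_j\kappa_{\Delta,j}$.

**Input 4 (Overlap estimate):** A number $\kappa_C$, with the guarantee $\sum_{j=0}^n\Pr(c_j=0)\le\kappa_C$. This sum is the mean of an observed quantity, and it is zero when $\pi\le C\pi_b$.

These inputs impose no new assumption on the MDP. The band $[0,V_j^{\max}]$, the estimate $\hat\Delta_j=0$ with $\kappa_{\Delta,j}=2$, and the bound $\kappa_C=n+1$ are always valid.

### 4.2 Combining Inputs

In our notation, Theorem 4.1 of Krishnamurthy et al. gives coverage $1-\delta-\delta_{\rm in}$ with radius
$$L_{\rm SP}=\kappa_\theta+V_1^{\max}\kappa_{\Delta,0}+6V_1^{\max}\sqrt{\frac{\ln(4/\delta)}{2T}}+G_0,\qquad G_0=\int\Gamma_1\,d\big|\mathbb E\hat\Delta_0(\cdot|x_0)\big|.$$
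We also use a uniform version of $G_0$, which can be computed from the inputs:
$$G=\max_{0\le j\le m}\ \sup_x\int\Gamma_{j+1}\,d|\hat\Delta_j(\cdot|x)|.$$
If all bands have width at most $\gamma$, then $G_0\le G\le\gamma\sigma$.

Estimate $d_j$ by $\hat d_j=\hat\Delta_j(\hat V_{j+1}-V_{j+1}^{\max}/2)$, and put $\ell=\ln(2/\delta)$. The order-zero estimate $\hat\alpha_0$ is $\hat\theta$ plus the holdout average of $\hat d_0(x_0)$. For $1\le k\le n$, set $W_j=\sum_{l=1}^kY_{j,l}$ and
$$Z_k=\sum_{j=1}^nW_j\rho_jr_j+\sum_{j=1}^mc_jY_{j,k}\,\hat d_j(x_j),\qquad \Sigma_k=B\Big(\sqrt C+\frac{m\sigma}2\Big)\sqrt{N_k}.$$
The order-$k$ estimate $\hat\alpha_k$ is $\hat\theta$ plus the holdout average of $Z_k$, with each value first clipped at $\pm\Sigma_k\sqrt{T/\ell}$.

**Theorem 4.1.** *Let $\delta\in(0,1)$, and let $k\in\{0,\dots,n\}$ be chosen without using the holdout data. With probability at least $1-\delta-\delta_{\rm in}$ we have $|\hat\alpha_k-\alpha|\le L_k$, where*
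$$L_0=\kappa_\theta+\frac12V_1^{\max}\kappa_{\Delta,0}+\sigma V_1^{\max}\sqrt{\frac{\ell}{2T}}+\frac12G_0$$
*and, for $k\ge1$,*
$$L_k=\kappa_\theta+\frac12\binom mk\Big[\sigma^kG+B(\chi+\sigma)^k\kappa_\Delta\Big]+BN_k\kappa_C+3\Sigma_k\sqrt{\frac\ell T}.\tag{4}$$
*If the shift guarantee is uniform, meaning $\|\Delta_j(\cdot|x)\|_1\le\sigma$ and $e_j(x)\le\kappa_\Delta$ for all $j,x$, then $(\chi+\sigma)^k$ can be replaced by $\sigma^k$.*

Order zero uses only the inputs of the earlier theorem, and
$$L_0-\kappa_\theta\le\tfrac12(L_{\rm SP}-\kappa_\theta).$$
The larger gain comes from higher orders. Propagated uncertainty is multiplied by $\binom mk\sigma^k\le(m\sigma)^k/k!$, while the sampling error grows polynomially in $m$ for each fixed $k$. At $k=n$ nothing is propagated, and we recover clipped per-decision importance sampling (Precup et al., 2000). The radii do not depend on the holdout data, so choosing the best order needs no union bound.

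An average shift error is amplified in (4), so higher orders call for accurate shift estimates. A uniform shift error is damped by the same factor as the bands. In particular, suppose we only know that the true shifts have size at most $\sigma$. Taking $\hat\Delta_j=0$ and $\kappa_\Delta=\sigma$ makes the second term of (4) equal to $\frac B2\binom mk\sigma^{k+1}$, with no value or transition model at all.

## 5 Theory: Optimality

We isolate the cost of propagation by making the other inputs exact. Fix $n\ge1$, $C\ge2$, $0<\sigma\le1/2$ and $0<\gamma\le1$. An *instance* is a finite MDP, of any size, with policies and inputs such that:

- $B=1$ and every state is covered;
- $\hat\theta=\theta$, $\hat\Delta_j=\Delta_j$ and $\|\Delta_j(\cdot|x)\|_1\le\sigma$;
- the bands are valid and have width at most $\gamma$.

Thus $\kappa_\theta=\kappa_\Delta=\kappa_C=\delta_{\rm in}=0$. An estimator sees the state space, the policies, the inputs and $T$ trajectories. Let $L^*(T)$ be the infimum of all $L$ for which some estimator satisfies $\Pr(|\hat\alpha-\alpha|\le L)\ge0.9$ on every instance.

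**Theorem 5.1.** *Suppose $\gamma^2T\ge1$, and define*
$$\Psi=\min_{0\le k\le n}\left\{\gamma\binom mk\sigma^{k+1}+\sqrt{\frac{CN_k}T}\right\}.$$
*Then*
$$\tfrac18e^{-3n\sigma}\,\Psi\ \le\ L^*(T)\ \le\ 6(1+n\sigma)\,\Psi,$$
*and Theorem 4.1 attains the upper bound. In particular, when $n\sigma\le1$, $L^*(T)$ equals $\Psi$ up to universal constants.*

For example, fix $k\ge1$ and take $C=2$, $\gamma=1$, $\sigma=n^{-2}$ and $T=n^{3k+3}$. As $n$ grows, both $L_k$ and $L^*(T)$ have order $n^{-k-2}$. On the instances of Appendix B, $L_{\rm SP}\ge G_0=n^{-2}$ for every $T$. The improvement is a factor of order $n^k$.

The next result gives matching exponents for large total shift as well. It counts the trajectories needed to improve on the first-order radius $\gamma\sigma$ by a factor $\eta$.

**Theorem 5.2.** *Let $0<\eta\le1/64$. Let $K$ be the least positive integer with $\binom mK\sigma^K\le\eta$, and let $T^*$ be the least $T$ with $L^*(T)\le\eta\gamma\sigma$. Then*
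$$\frac1{64\eta}\Big(\frac C{4\sigma}\Big)^{K/31}\ \le\ \gamma^2T^*\ \le\ \frac{14}{\eta^2}\Big(\frac{8C}\sigma\Big)^{K+1},$$
*and the CI of order $K$ attains the upper bound. For $\eta=1/64$ and $\sigma\le1/4$,*
$$T^*=\gamma^{-2}(C/\sigma)^{\Theta(1+n\sigma)},\tag{5}$$
*with universal constants in the exponent.*

Equation (5) locates the transition between bandit-like and fully dynamic problems. For fixed $C,\gamma$ and $1/n\le\sigma\le1/4$, the sample complexity is polynomial in the horizon if and only if $\sigma=O(1/n)$.

Some overlap is necessary for any gain beyond first order. Let $n=1$, let $\pi_b$ always play action 0, and let $\pi$ always play action 1. From a single initial state, action 0 leads to $x'$. Action 1 leads to $x''$ with probability $\sigma/2$ and to $x'$ otherwise. At the last step, give action 1 mean reward $(1\pm\gamma)/2$ at $x''$ and $(1\mp\gamma)/2$ at $x'$, and set all other rewards to zero. Both signs give the same data and admit the same inputs, but $\alpha=\pm\gamma\sigma/2$. So without overlap, the term $G_0/2$ in $L_0$ is sharp, including its constant.

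**Conclusion:** With overlap, value uncertainty needs to be propagated only through chains of $k+1$ shifts, where $k$ grows with the data. Our lower bounds match this up to constants for bounded total shift, and up to constants in the exponent in general. They are worst-case statements over large state spaces. We do not determine the constant in the exponent of (5), or the best coefficients of $\kappa_\Delta$ and $\kappa_C$ in (4).

## References

- Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*.
- Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. (2023). Exploiting neighborhood interference with low order interactions under unit randomized design. arXiv:2208.05553.
- Delarue, A., and Lobel, I. (2026). Minimax-optimal static estimators under interference. arXiv:2611.02048.
- Farias, V. F., Li, A. A., Peng, T., and Zheng, A. (2022). Markovian interference in experiments. arXiv:2206.02371.
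- Farias, V. F., Li, H., Peng, T., Ren, X., Zhang, H., and Zheng, A. (2023). Correcting for interference in experiments: A case study at Douyin. arXiv:2305.02542.
- Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Hu, Y., and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*.
- Johari, R., Peng, T., and Xing, W. (2026). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.
- Kaas, R., and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*.
- Krishnamurthy, S. K., Gangwani, T., Katariya, S., Kveton, B., Modi, S., and Rangi, A. (2025). Selective uncertainty propagation in offline RL. *AAAI*. arXiv:2302.00284.
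- Precup, D., Sutton, R. S., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- Tang, Y., Valko, M., and Munos, R. (2020). Taylor expansion policy optimization. *ICML*.

## A Proof for Section 4

Condition on the inputs and assume that their guarantees hold. This accounts for $\delta_{\rm in}$. Since $\Delta_j$ annihilates constants,
$$d_j-\hat d_j=\hat\Delta_j(V_{j+1}-\hat V_{j+1})+(\Delta_j-\hat\Delta_j)(V_{j+1}-V_{j+1}^{\max}/2).\tag{6}$$
We have $|V_{j+1}-\hat V_{j+1}|\le\Gamma_{j+1}/2$, and both functions take values in $[0,V_{j+1}^{\max}]$. Hence
$$|d_j-\hat d_j|\le\tfrac12G+\tfrac12V_{j+1}^{\max}e_j,\qquad|\hat d_j|\le\tfrac12\sigma V_{j+1}^{\max}.\tag{7}$$

For $k=0$, take expectations in (6) before taking absolute values. This gives
$$|\mathbb E[d_0(x_0)-\hat d_0(x_0)]|\le\tfrac12G_0+\tfrac12V_1^{\max}\kappa_{\Delta,0}.$$
By (7) and Hoeffding's inequality, the holdout average of $\hat d_0(x_0)$ is within $\sigma V_1^{\max}\sqrt{\ell/(2T)}$ of its mean with probability at least $1-\delta$. Together with (1), this proves the case $k=0$.

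From now on $k\ge1$. We expand the estimand, bound the remainder, and then bound the second moment of $Z_k$.

**Lemma A.1.** *We have*
$$\Big|\alpha-\theta-\mathbb E\Big[\sum_{j=1}^nW_j\rho_jr_j+\sum_{j=1}^mc_jY_{j,k}\,d_j(x_j)\Big]\Big|\le BN_k\kappa_C.$$

*Proof.* Summing (3) over $1\le l\le k$ gives $W_{j+1}=W_j+\xi_j(W_j-Y_{j,k})$. Equivalently,
$$W_j\rho_j=W_{j+1}+Y_{j,k}\xi_j.\tag{8}$$
For $1\le j\le n$, put $\zeta_j=V_j(x_j)-\mathbb E[\rho_j(r_j+V_{j+1}(x_{j+1}))|\mathcal F_j]$. At a covered state, $\zeta_j=0$ by the Bellman equation. At any other state, $\zeta_j$ is a difference of two numbers in $[0,B]$. So $|\zeta_j|\le B(1-c_j)$. Now
$$\begin{aligned}\mathbb E[W_jV_j(x_j)]-\mathbb E[W_j\zeta_j]&\overset{(i)}=\mathbb E[W_j\rho_jr_j]+\mathbb E[W_j\rho_jV_{j+1}(x_{j+1})]\\&\overset{(ii)}=\mathbb E[W_j\rho_jr_j]+\mathbb E[W_{j+1}V_{j+1}(x_{j+1})]+\mathbb E[c_jY_{j,k}d_j(x_j)].\end{aligned}$$
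Step (i) uses that $W_j$ is $\mathcal F_j$-measurable, and step (ii) uses (8) and (2). The last two terms vanish at $j=n$.

Since $W_1=\xi_0$, equations (1) and (2) give
$$\alpha-\theta=\mathbb E[W_1V_1(x_1)]+\mathbb E[(1-c_0)d_0(x_0)].$$
Telescope over $j$. The error terms sum to at most $BN_k\kappa_C$ in absolute value, because $|d_0|\le B$, $|W_j|\le N_k$ and $N_k\ge1$. ∎

**Lemma A.2.** *Let $l\ge0$ and $0\le j_1<\dots<j_l<i\le m$. If $|\phi|\le\mu+\mu'e_i$ for constants $\mu,\mu'\ge0$, then*
$$\big|\mathbb E[\xi_{j_1}\cdots\xi_{j_l}\phi(x_i)]\big|\le\mu\sigma^l+\kappa_\Delta\Big(\mu'\chi^l+\mu\sum_{s=0}^{l-1}\chi^s\sigma^{l-1-s}\Big).$$
*If all true shifts have norm at most $\sigma$, the left side is also at most $\sigma^l\|\phi\|_\infty$.*

*Proof.* We use induction on $l$. The case $l=0$ follows from Input 3.

For $l\ge1$, let $\phi'$ be $\phi$ clipped to $[-\mu,\mu]$. Since $|\phi-\phi'|\le\mu'e_i$ and $|\xi_j|\le\chi$, replacing $\phi$ by $\phi'$ changes the expectation by at most $\mu'\chi^l\kappa_\Delta$. By the Markov property and (2),
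$$\mathbb E[\xi_{j_l}\phi'(x_i)|\mathcal F_{j_l}]=\psi(x_{j_l}),\qquad|\psi(x)|\le\mu\|\Delta_{j_l}(\cdot|x)\|_1\le\mu\sigma+\mu e_{j_l}(x).$$
Apply the induction hypothesis to $\psi$ with constants $(\mu\sigma,\mu)$, and add the two bounds.

For the last claim, condition in the same way without clipping. Each step multiplies the supremum norm by at most $\sigma$. ∎

**Lemma A.3.** $\mathbb E[Z_k^2]\le\Sigma_k^2$.

*Proof.* Products of the $\xi_j$ need not be orthogonal, so we compare them with independent variables. Let $\xi_j^*$ be independent, equal to $\chi$ with probability $1/C$ and to $-1$ otherwise. They have mean zero and variance $\chi$.

A convex function $F$ on $[-1,\chi]$ lies below its chord. Hence (2) implies $\mathbb E[F(\xi_j)|\mathcal F_j]\le\mathbb EF(\xi_j^*)$. The square of a multilinear polynomial is convex in each variable, and averaging over other variables preserves this property. We can therefore replace $\xi_{j-1},\dots,\xi_0$, in that order, by their starred versions without decreasing $\mathbb EW_j^2$ or $\mathbb EY_{j,k}^2$. Distinct products of starred variables are orthogonal. Thus both moments are at most $N_k$ for $j\le n$.

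Since $\mathbb E[\rho_j^2|\mathcal F_j]\le C$, we get $\|W_j\rho_jr_j\|_2\le b_j\sqrt{CN_k}$. By (7), $\|c_jY_{j,k}\hat d_j(x_j)\|_2\le\frac12\sigma B\sqrt{N_k}$. Summing these bounds proves the lemma. ∎

We now finish the proof of Theorem 4.1. The sum $\sum_{j=1}^m\mathbb E[c_jY_{j,k}(d_j-\hat d_j)(x_j)]$ expands into $\sum_{j=1}^m\binom{j-1}{k-1}=\binom mk$ terms. By (7), each has the form in Lemma A.2 with $l=k$, $\mu=G/2$ and $\mu'=B/2$. As $G\le\sigma B$, each has absolute value at most
$$\frac12\sigma^kG+\frac B2\kappa_\Delta\sum_{s=0}^k\chi^s\sigma^{k-s}\le\frac12\big[\sigma^kG+B(\chi+\sigma)^k\kappa_\Delta\big].$$
Under the uniform guarantee, the last claim of Lemma A.2 gives $\frac12\sigma^k(G+B\kappa_\Delta)$ instead. With Lemma A.1, this bounds $|\alpha-\hat\theta-\mathbb EZ_k|$ by the first three terms of (4).

The remaining step is a standard truncated-mean argument (see Bubeck et al., 2013). Put $w=\Sigma_k\sqrt{T/\ell}$. Since $(|z|-w)_+\le z^2/(4w)$, clipping changes the mean by at most $\Sigma_k^2/(4w)$. The clipped variable has variance at most $\Sigma_k^2$ and lies within $2w$ of its mean. By Bernstein's inequality, with probability at least $1-\delta$ its average differs from $\mathbb EZ_k$ by at most
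$$\frac{\Sigma_k^2}{4w}+\Sigma_k\sqrt{\frac{2\ell}T}+\frac{4w\ell}{3T}=\Big(\frac14+\sqrt2+\frac43\Big)\Sigma_k\sqrt{\frac\ell T}\le3\Sigma_k\sqrt{\frac\ell T}.$$
This proves Theorem 4.1. ∎

## B Proofs for Section 5

### B.1 Hard Instances

We build instances in which an action affects the state only on rare *active* steps. Even with the exact shift model, the estimator cannot identify those steps.

There are two actions. The policy $\pi$ always plays 1, and $\pi_b$ plays 1 with probability $1/C$. Thus $\rho(a)=Ca$ and $\xi(a)=Ca-1$. Put $\epsilon=\sigma C/(2\chi)\in[\sigma/2,\sigma]$.

Consider independent triples $(a_j,\omega_j,s_j)$ for $0\le j\le m$. The variables $a_j\sim\mathrm{Bern}(1/C)$ and $\omega_j\sim\mathrm{Bern}(\epsilon)$ are independent. If $\omega_j=1$, the step is active and $s_j=a_j$. Otherwise $s_j$ is an independent fair bit. Write $y_j=(\omega_j,s_j)$. For a function $g$ of $y=(y_0,\dots,y_m)$, define
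$$A(g)=\mathbb E[\xi_0\rho_1\cdots\rho_m\,g(y)],\qquad\bar g=\mathbb E[g(y)\mid(a_j,s_j)_{j\le m}].$$

**Lemma B.1.** *For every $g$ with $A(g)>0$,*
$$L^*(T)\ge\frac{A(g)}4\min\Big\{\frac\gamma{\|g\|_\infty},\ \frac{\sqrt{C/T}}{\|\bar g\|_2}\Big\}.$$

*Proof.* Let $\tau_1$ be the minimum in the statement, and let $\tau\in\{0,\tau_1\}$.

*The MDP.* Fix an integer $M$. For each $j\le m$, fix a list $\Lambda_j$ of $M$ labels from $\{1,\dots,M^2\}$. The state at step $j$ is a sequence $((s_i,z_i))_{i<j}$ of bits and labels. It is empty up to and including step $h$. For $j\le m$, action $a$ appends a pair $(s_j,z_j)$ as follows.

- With probability $\epsilon$, the step is active: $s_j=a$ and $z_j$ is uniform on $\{1,\dots,M^2\}$.
- Otherwise $s_j$ is a fair bit, and $z_j$ is the entry of $\Lambda_j$ at an independent uniform position.

Put $\tilde y_j=(\mathbf 1\{z_j\notin\Lambda_j\},s_j)$, which is a function of the final state. The only reward is
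$$r_n\sim\mathrm{Bern}\big(\tfrac12+\tfrac\tau2a_n\,g(\tilde y)\big).$$
States that cannot occur at a step are left unchanged by that step's transition, and pay $\mathrm{Bern}(1/2)$ at the last step.

*The inputs.* Inactive transitions cancel in the shift. On the appended pair, the shift is $\epsilon(1-1/C)(\delta_1-\delta_0)\otimes\mathrm{Unif}$, which has norm $\sigma$. Also $\theta=0$ and $B=1$, and the constant band $[\frac{1-\gamma}2,\frac{1+\gamma}2]$ is valid at every step. We therefore have an instance whose inputs depend on neither $\tau$ nor the lists.

*The estimand.* Importance sampling gives $\alpha=\frac\tau2\mathbb E[\xi_0\rho_1\cdots\rho_m\,g(\tilde y)]$. We have $\tilde y=y$ unless an active label falls in its list, which has probability at most $n/M$. So $\alpha=0$ when $\tau=0$. When $\tau=\tau_1$, we have $\alpha\to\tau_1A(g)/2$ as $M\to\infty$, uniformly over the lists.

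*The data.* Draw all list entries independently and uniformly, once for the whole dataset. Compare this experiment with an ideal one in which every label is a fresh uniform draw and the reward uses $y$ in place of $\tilde y$. Reveal each list entry when it is first used. The two experiments can then be coupled to agree unless a list position is used twice or an active label falls in its list. This event has probability at most $n(T^2+T)/M$.

In the ideal experiment, the labels are independent of everything else. Given the actions and bits, the reward is $\mathrm{Bern}(\frac12+\frac\tau2a_n\bar g)$. For one trajectory, the chi-square divergence of $\tau=\tau_1$ from $\tau=0$ is therefore $\tau_1^2\|\bar g\|_2^2/C\le1/T$. For $T$ trajectories, the total variation distance is at most
$$\tfrac12\sqrt{(1+1/T)^T-1}\le\tfrac12\sqrt{e-1}<0.66.$$
For large $M$, the two actual mixtures over lists are thus at distance less than $0.8$.

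Suppose a radius $L<\tau_1A(g)/4$ were achievable. For large $M$, every instance with $\tau=\tau_1$ has $\alpha>2L$. The event $|\hat\alpha|\le L$ would have probability at least $0.9$ under one mixture and at most $0.1$ under the other. This is a contradiction. ∎

We apply the lemma to sums of products. Given a function $u(\omega,s)$ and a set $S\subseteq\{0,\dots,m\}$ containing $0$, put
$$g_S=\prod_{j\in S}u(y_j)\prod_{j\notin S}(1-\omega_j).$$
All sums over $S$ below range over such sets.

For a single coordinate, $I=\mathbf 1\{s=a\}$ is independent of $a$ and has mean $(1+\epsilon)/2$. Moreover,
$$\mathbb E[\omega|a,s]=\frac{2\epsilon}{1+\epsilon}I.\tag{9}$$
Write $\bar u=\mathbb E[u|a,s]$. In both of our choices, $\bar u$ is $\xi(a)$ times a function of $I$. It then has mean zero and is orthogonal to $\mathbb E[1-\omega|a,s]$. Because the coordinates are independent, the functions $\bar g_S$ are pairwise orthogonal, and
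$$A(g_S)=(\mathbb E[\xi u])^{|S|}(1-\epsilon)^{n-|S|},\qquad\|\bar g_S\|_2^2\le(\mathbb E\bar u^2)^{|S|}(1-\epsilon)^{n-|S|}.\tag{10}$$
The equality uses $\mathbb E[\rho u]=\mathbb E[\xi u]$ and $\mathbb E[\rho(1-\omega)]=1-\epsilon$. The inequality uses Jensen's inequality on the coordinates outside $S$. Finally,
$$\sum_S|g_S|\le\prod_{j=0}^m\big(|u(y_j)|+1-\omega_j\big).\tag{11}$$

### B.2 Proof of Theorem 5.1

Write $\mathrm{prop}_k=\gamma\binom mk\sigma^{k+1}$ and $\mathrm{noise}_k=\sqrt{CN_k/T}$.

*Upper bound.* Take $\delta=0.1$, so $\ell<3$. For $k\ge1$, equation (4) gives
$$L_k\le\tfrac12\mathrm{prop}_k+3\sqrt3\,(1+n\sigma)\,\mathrm{noise}_k.$$
Since $\gamma^2T\ge1$, we also have $L_0\le2\gamma\sigma=2\,\mathrm{prop}_0$. Minimize over $k$.

*Lower bound.* Put $\beta=\sigma/\chi=2\epsilon/C\le1$ and choose
$$u(0,s)=\beta\,\xi(1-s),\qquad u(1,s)=\frac{(1+\epsilon)\,\xi(s)-(1-\epsilon)\,\xi(1-s)}C,$$
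where $\xi(\cdot)$ is the function defined above. This choice makes $\bar u$ independent of the observed bit. Indeed, if $s\ne a$, then $\omega=0$ and $\bar u=\beta\xi(a)$. If $s=a$, then (9) gives
$$\bar u=\frac{2\epsilon}{1+\epsilon}u(1,a)+\frac{1-\epsilon}{1+\epsilon}u(0,a)=\beta\xi(a).$$
Thus $\mathbb E[\xi u]=\beta\chi$ and $\mathbb E\bar u^2=\beta^2\chi$. Also $|u(0,s)|\le\sigma$, and $|u(1,s)|\le1+\sigma$ because $|\xi(0)|+|\xi(1)|=C$.

For $0\le k\le m$, take $g=\sum_{|S|\le k+1}\beta^{k+1-|S|}g_S$. Equations (10) and (11), with $1-\epsilon\ge e^{-2\sigma}$, give
$$\|g\|_\infty\le e^{n\sigma},\qquad A(g)\ge e^{-2n\sigma}\beta^{k+1}N_{k+1},\qquad\|\bar g\|_2\le\beta^{k+1}\sqrt{N_{k+1}}.$$
Since $\beta^{k+1}N_{k+1}\ge\binom mk\sigma^{k+1}$, Lemma B.1 yields
$$\min\{\mathrm{prop}_k,\mathrm{noise}_{k+1}\}\le4e^{3n\sigma}L^*(T)\qquad(0\le k\le m).\tag{12}$$

Let $k$ be the least index in $\{0,\dots,m\}$ with $\mathrm{prop}_k\le\mathrm{noise}_{k+1}$, or let $k=n$ if there is none. Then $\mathrm{prop}_k\le4e^{3n\sigma}L^*(T)$, either by (12) or because $\mathrm{prop}_n=0$. The same bound holds for $\mathrm{noise}_k$. It is zero if $k=0$, and otherwise $\mathrm{noise}_k<\mathrm{prop}_{k-1}$, so (12) applies at $k-1$. Adding the two bounds gives $\Psi\le8e^{3n\sigma}L^*(T)$. ∎

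### B.3 Proof of Theorem 5.2

Put $\lambda=m\sigma$. For $1\le k\le m$,
$$(\lambda/k)^k\le\binom mk\sigma^k\le(e\lambda/k)^k.\tag{13}$$
The left inequality shows $K>\lambda$, and $\binom mn=0$ shows $K\le n$.

*Upper bound.* We have
$$N_K\le C^K\sigma^{1-K}(1+\sigma)^m\le\sigma(C/\sigma)^Ke^\lambda,\qquad(\sqrt C+\lambda/2)^2\le Ce^\lambda.$$
As $e^{2\lambda}\le8^K$, it follows that $\Sigma_K^2\le C\sigma(8C/\sigma)^K$. With $\delta=0.1$, equation (4) gives $L_K\le\eta\gamma\sigma/2+3\Sigma_K\sqrt{3/T}$. This is at most $\eta\gamma\sigma$ once
$$T\ge13.5\,(8C/\sigma)^{K+1}/(\eta\gamma)^2.$$
Rounding up gives the stated bound.

*Lower bound.* We need a function that avoids the loss $e^{-3n\sigma}$. Choose $u(\omega,s)=\omega\,\xi(s)/\chi$ and put $Q=C/(4\sigma)\ge1$. By (9), $\bar u=\frac{2\epsilon}{1+\epsilon}I\,\xi(a)/\chi$. Hence
$$\mathbb E[\xi u]=\epsilon,\qquad\mathbb E\bar u^2=\frac{2\epsilon^2}{(1+\epsilon)\chi}\le\frac\epsilon Q.$$
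For $0\le k\le m$, take $g=\sum_{|S|\ge k+1}g_S$. Equations (10) and (11) give
$$\|g\|_\infty\le1,\qquad A(g)=\epsilon\Pr(\mathrm{Bin}(m,\epsilon)\ge k),\qquad\|\bar g\|_2^2\le A(g)\,Q^{-k-1}\le Q^{-k-1}.$$
Let $p_k=\Pr(\mathrm{Bin}(m,\sigma/2)\ge k)$. Since $\epsilon\ge\sigma/2$, Lemma B.1 yields
$$L^*(T)\ge\frac{\sigma p_k}8\min\Big\{\gamma,\sqrt{Q^{k+1}/T}\Big\}.\tag{14}$$

We claim that some $k\le m$ satisfies $k+1\ge K/31$ and $p_k>\sqrt\eta$. Put $J=K-1\le m$.

If $J\le15\lambda$, take $k=\lfloor\lambda/2\rfloor$. Then $K\le31(k+1)$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So $p_k\ge1/2>\sqrt\eta$.

If $J>15\lambda$, take $k=\lfloor J/4\rfloor$, so that $k+1\ge K/4$. If $k=0$, then $p_k=1$. Otherwise $J/8\le k\le J/4$, and in particular $\lambda/(4k)<1$. Split the $m$ trials into $k$ blocks, each of size at least $m/(2k)$. Each block contains a success with probability at least $1-e^{-\lambda/(4k)}\ge\lambda/(8k)\ge\lambda/(2J)$. Therefore
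$$p_k\ge\Big(\frac\lambda{2J}\Big)^{J/4}\overset{(i)}\ge\Big(\frac{e\lambda}J\Big)^{J/2}\overset{(ii)}>\sqrt\eta.$$
Step (i) uses $J>15\lambda>2e^2\lambda$, and step (ii) uses (13) and the minimality of $K$. This proves the claim.

For this $k$ we have $p_k>\sqrt\eta\ge8\eta$. So if $L^*(T)\le\eta\gamma\sigma$, the minimum in (14) must be its second entry. It follows that
$$\gamma^2T\ge\frac{p_k^2\,Q^{k+1}}{64\eta^2}\ge\frac{Q^{K/31}}{64\eta}.$$

Finally, take $\eta=1/64$. By (13), $\max\{1,\lambda\}\le K\le\max\{6,\lceil2e\lambda\rceil\}$, so $K=\Theta(1+n\sigma)$. When $\sigma\le1/4$ we have $C/\sigma\ge8$. Hence $Q\ge(C/\sigma)^{1/3}$ and $8C/\sigma\le(C/\sigma)^2$, and the two bounds give (5). ∎
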